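# Reading Permutation Equivariant Weight Matrices Off Their Block Labellings

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation equivariant weight matrices between tensor powers of $\mathbb{R}^n$ have a basis indexed by set partitions with at most $n$ blocks. We prove this in a few lines, for every $n$ and all tensor orders, by deleting the repeated terms from one list of numbers. The proof quotes no earlier result and identifies each weight as a specific matrix entry. It is much shorter than Pearce-Crump's proof. Its advantage over the shortest known argument is small: it streamlines one step of that argument and is not a different method.

## 1 Introduction

A network that learns from a set or a graph should not depend on how the objects in its input are numbered. When the layers are tensor powers of $\mathbb{R}^n$, this requirement forces many entries of each weight matrix to be equal, and the problem is to say which ones.

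Zaheer et al. [14] solved this problem for sets, and Hartford et al. [7] for interactions between several sets. Maron et al. [9] treated maps from tensors of order $k$ to tensors of order $l$, with a count of the weights that is valid for $n \geq l+k$. Pearce-Crump [13, Theorems 11, 18 and 19] gave the characterisation for all $n$, $k$ and $l$ in terms of partition diagrams. His proof matches basis matrices with orbits of the symmetric group, matches orbits with diagrams, and then rebuilds each matrix from a labelling of its diagram. Godfrey et al. [5, Appendix A] gave a concise orbit argument that cites the classification of the orbits.

The shortest direct proof that we know is that of Maron et al. [9, Propositions 1 and 2], which is easily adjusted to cover small $n$. It compares two arbitrary index tuples that have the same pattern of equalities, and asserts that some permutation carries one to the other. Narayanan, Paul and Srivastava [11] and Paul [12, Section 3.4] take another route, in the wider setting of symmetric and exterior powers. They encode indices as matrices and sort the columns to represent each orbit.

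In this paper, we prove Pearce-Crump's theorem at full strength by looking at one index tuple at a time. We append $1, \dots, n$ to the tuple and delete the repeats. The list that remains is the permutation that ties the corresponding entry to its weight.

Both ingredients are classical. Labelling blocks in order of first appearance is the *standard labeling* of Benkart and Halverson [2, Definition 3.13] and the *block labelling* of [13]. In combinatorics the result is called a restricted growth function [4, Section 3.1]. Appending a complete list and discarding the redundant terms is the usual way to extend independent vectors to a basis [1, Chapter 2]. Our contribution is only to arrange these ideas into a short and complete proof.

## 2 Schur–Weyl Duality

The partition algebra was introduced by Martin [10] and Jones [8]. Jones showed that it maps onto the algebra of $S_n$-equivariant endomorphisms of $(\mathbb{R}^n)^{\otimes k}$, and this surjection underlies its Schur–Weyl duality with the symmetric group. The case $k=l$ of the theorem below is therefore due to Jones; see also [6, Theorem 3.6] and [3, Theorem 5.10].

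We assume none of these results. The surjection, in the form used in [13], is deduced in Section 3.3.

## 3 Characterisation of the Equivariant Linear Layers

Fix integers $n \geq 1$ and $k, l \geq 0$. Put $m = l+k$ and $[n] = \{1, \dots, n\}$. A permutation $\sigma \in S_n$ acts on a tuple of elements of $[n]$ by acting on each term.

The space $(\mathbb{R}^n)^{\otimes k}$ has a standard basis $\{e_J \mid J \in [n]^k\}$, on which $S_n$ acts by $\rho_k(\sigma)e_J = e_{\sigma(J)}$. For $k=0$ there is one basis vector, indexed by the empty tuple.

**Definition 1.** A linear map $W : (\mathbb{R}^n)^{\otimes k} \to (\mathbb{R}^n)^{\otimes l}$ is **permutation equivariant** if $W\rho_k(\sigma) = \rho_l(\sigma)W$ for every $\sigma \in S_n$. These maps form the vector space $\operatorname{Hom}_{S_n}((\mathbb{R}^n)^{\otimes k}, (\mathbb{R}^n)^{\otimes l})$.

We join a row index $I \in [n]^l$ and a column index $J \in [n]^k$ into one tuple $a = (I \mid J) \in [n]^m$, and write $W_a$ for that entry of $W$. Since $\rho_l(\sigma)$ is a permutation matrix, its inverse is its transpose. The $a$-entry of $\rho_l(\sigma)^{-1}W\rho_k(\sigma)$ is therefore $e_{\sigma(I)}^{\top}We_{\sigma(J)} = W_{\sigma(a)}$. Hence $W$ is equivariant if and only if

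$$
W_{\sigma(a)} = W_a \quad \text{for all } \sigma \in S_n \text{ and } a \in [n]^m. \tag{1}
$$

### 3.1 Patterns and Block Labellings

A **set partition** of $[m]$ is a collection of disjoint non-empty sets, called **blocks**, whose union is $[m]$. Let $\Pi_m$ be the set of all set partitions of $[m]$, and let $\Pi_{m,n}$ consist of those with at most $n$ blocks. Their sizes are the Bell number $\mathrm{B}(m)$ and the restricted Bell number $\mathrm{B}(m,n)$. For $m=0$ there is one set partition, which has no blocks.

**Definition 2.** The **pattern** of $a \in [n]^m$ is the set partition of $[m]$ in which $p$ and $q$ share a block exactly when $a_p = a_q$. For $\pi \in \Pi_m$, the matrix $X_\pi$ has $a$-entry $1$ if $a$ has pattern $\pi$, and $0$ otherwise.

A pattern has one block for each value that occurs in the tuple, so it always lies in $\Pi_{m,n}$.

**Definition 3.** Let $\pi \in \Pi_{m,n}$ have blocks $B_1, \dots, B_t$, numbered in increasing order of their least elements. Its **block labelling** is the tuple $b^\pi$ with $b^\pi_p = j$ for all $p \in B_j$.

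The tuple $b^\pi$ lies in $[n]^m$ because $t \leq n$, and its pattern is $\pi$.

**Example 4.** Let $n=5$, $l=2$ and $k=3$. The tuple $a = (4,2 \mid 4,5,2)$ has pattern $\pi = \{1,3 \mid 2,5 \mid 4\}$, and $b^\pi = (1,2 \mid 1,3,2)$.

### 3.2 The Weight Matrices

**Theorem 5 (Permutation Equivariant Weight Matrices).** *For all $k,l \geq 0$ and $n \geq 1$, the matrices $X_\pi$ with $\pi \in \Pi_{l+k,n}$ form a basis of $\operatorname{Hom}_{S_n}((\mathbb{R}^n)^{\otimes k}, (\mathbb{R}^n)^{\otimes l})$, which therefore has dimension $\mathrm{B}(l+k,n)$. Every $W$ in this space satisfies*

$$
W = \sum_{\pi \in \Pi_{l+k,n}} W_{b^\pi}\, X_\pi. \tag{2}
$$

*Proof.* The tuples $a$ and $\sigma(a)$ have the same pattern, so each $X_\pi$ satisfies (1). The $b^\pi$-entry of $\sum_\theta \lambda_\theta X_\theta$ is $\lambda_\pi$, so the matrices are linearly independent. It remains to prove (2).

Let $a \in [n]^m$ have pattern $\pi$. In the list

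$$
a_1, \dots, a_m, 1, 2, \dots, n,
$$

keep only the first occurrence of each number. Every element of $[n]$ survives exactly once, so the survivors, read in order, are the values $\sigma(1), \dots, \sigma(n)$ of a permutation $\sigma$. The term $a_p$ survives exactly when $p$ is the least element of its block. Thus, for each block $B_j$, the $j$th survivor $\sigma(j)$ is the value of $a$ on $B_j$. In other words,

$$
a = \sigma(b^\pi). \tag{3}
$$

Now (1) gives $W_a = W_{b^\pi}$, which is the $a$-entry of (2). $\qquad\blacksquare$

**Remark 6.** In [13], $X_\pi$ is defined as the sum of the matrix units indexed by the $S_n$-orbit of $b^\pi$. Every tuple in that orbit has pattern $\pi$, and (3) gives the converse. So Definition 2 gives the same matrices.

### 3.3 A Note on Partition Diagrams and the Dependence on $n$

The **partition vector space** $P_k^l(n)$ of [13] has one basis diagram $d_\pi$ for each $\pi \in \Pi_m$. The diagram has vertices $1, \dots, l$ on top and $l+1, \dots, m$ below, and its connected components are the blocks of $\pi$.

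The **orbit basis** $\{x_\pi\}$ is defined by $d_\pi = \sum_\theta x_\theta$, where $\theta$ runs over the set partitions whose blocks are unions of blocks of $\pi$. This system is unitriangular when set partitions are ordered by their number of blocks, so it does define a basis.

**Corollary 7.** *The linear map*

$$
\Phi_{k,n}^l : P_k^l(n) \to \operatorname{Hom}_{S_n}((\mathbb{R}^n)^{\otimes k}, (\mathbb{R}^n)^{\otimes l}), \qquad x_\pi \mapsto X_\pi,
$$

*is surjective. The $x_\pi$ with more than $n$ blocks form a basis of its kernel, which has dimension $\mathrm{B}(l+k) - \mathrm{B}(l+k,n)$. The map is an isomorphism if and only if $n \geq l+k$.*

*Proof.* If $\pi$ has more than $n$ blocks, then no tuple has pattern $\pi$, so $X_\pi = 0$. Such a $\pi$ exists exactly when $n < l+k$. The remaining $x_\pi$ are sent bijectively to the basis of Theorem 5. $\qquad\blacksquare$

### 3.4 General Procedure and Examples

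The proof shows how to fill in a weight matrix without first listing the set partitions.

> **Procedure: How to Find the Weight in Position $(I,J)$.**
>
> 1. Read $(I \mid J)$ from left to right, renaming its values $1, 2, 3, \dots$ in order of first appearance.
> 2. Use the renamed tuple as the name of the weight.

**Example 8.** For the tuple in Example 4, the list in the proof is

$$
\mathbf{4}, \mathbf{2}, 4, \mathbf{5}, 2, \mathbf{1}, 2, \mathbf{3}, 4, 5,
$$

with the survivors in bold. So $\sigma$ sends $1,2,3,4,5$ to $4,2,5,1,3$, and it carries $(1,2 \mid 1,3,2)$ to $(4,2 \mid 4,5,2)$. These two positions hold the same weight.

**Example 9.** Let $n=k=l=2$. The block labellings are the eight tuples that begin with $1$, and every other tuple is renamed by exchanging $1$ and $2$. With rows and columns in the order $11, 12, 21, 22$, the weight matrix is

$$
\begin{bmatrix}
\lambda_1 & \lambda_2 & \lambda_3 & \lambda_4 \\
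\lambda_5 & \lambda_6 & \lambda_7 & \lambda_8 \\
\lambda_8 & \lambda_7 & \lambda_6 & \lambda_5 \\
\lambda_4 & \lambda_3 & \lambda_2 & \lambda_1
\end{bmatrix}.
$$

Up to the names of the weights, this is the matrix that is assembled from eight diagrams in [13].

### 3.5 Features, Biases and Local Symmetries

The extensions in the supplement to [13] follow in the same way.

**Features.** Suppose that the input and output carry feature spaces $\mathbb{R}^{d_k}$ and $\mathbb{R}^{d_l}$, on which $S_n$ acts trivially. Each $W_a$ is then a $d_l \times d_k$ matrix, and (1) holds separately in each of its coordinates. By Theorem 5, the products $X_\pi \otimes E_{i,j}$, where $E_{i,j}$ runs over the $d_l \times d_k$ matrix units, form a basis of size $d_k d_l\,\mathrm{B}(l+k,n)$.

**Biases.** An equivariant bias is an invariant vector of $(\mathbb{R}^n)^{\otimes l}$. This is the case $k=0$ of Theorem 5.

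**Local symmetries.** Let $S_{n_1} \times \dots \times S_{n_s}$ act factor by factor on $\bigotimes_r (\mathbb{R}^{n_r})^{\otimes k_r}$ and $\bigotimes_r (\mathbb{R}^{n_r})^{\otimes l_r}$. An entry of a map $W$ between these spaces is indexed by $s$ tuples, one from each $[n_r]^{l_r+k_r}$. As in (1), equivariance means that the entry is unchanged when each tuple is acted on by its own permutation. Applying (3) to each tuple gives

$$
W = \sum_{\pi_1, \dots, \pi_s} W_{b^{\pi_1}, \dots, b^{\pi_s}}\; X_{\pi_1} \otimes \dots \otimes X_{\pi_s}, \qquad \pi_r \in \Pi_{l_r+k_r,n_r}.
$$

These Kronecker products are equivariant, and their entries at the block labellings show that they are independent. They therefore form a basis of size $\prod_r \mathrm{B}(l_r+k_r,n_r)$. Taking $k_r=l_r=1$ and $n_r \geq 2$ for every $r$ recovers the $2^s$ weights of Hartford et al. [7].

### 3.6 Limitations and Discussion

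Compared with [13], the proof does without the correspondence between basis matrices and orbits, the correspondence between orbits and diagrams, and the partition vector space. Compared with the sorting arguments of [11, 12], it needs no new encoding of the indices and no general theorem on orbit bases.

The comparison with Maron et al. [9] is closer. To write their argument out in full, one takes tuples $a$ and $a'$ with the same pattern and checks that $a_p \mapsto a'_p$ is well defined, that it is injective, and that it extends to a permutation of $[n]$. To cover small $n$, one also determines which patterns occur. In our proof the surviving list is a permutation by construction, so the three checks are replaced by the single observation (3). The same tuples $b^\pi$ also show which patterns occur, prove independence and locate the weights.

This saving is modest, and a reader who regards those checks as obvious may find the two proofs equally simple. We have not found a proof that avoids the underlying fact that tuples with the same pattern differ by a permutation. Indeed, that fact follows at once from the theorem. The matrix with ones on $\{\sigma(a) \mid \sigma \in S_n\}$ and zeros elsewhere satisfies (1), so it is a combination of the $X_\pi$. It must then have a one at every tuple with the same pattern as $a$.

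## 4 Conclusion

We have given a self-contained proof of the characterisation of permutation equivariant weight matrices for all $n$, $k$ and $l$. The entries at the block labellings can be chosen freely, and deleting repeats from a list shows that every other entry copies one of them. The dimension formula, the description by partition diagrams, and the extensions to features, biases and local symmetries all follow.
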